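\documentclass[aps,prl,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Edge}{Edge}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Condensation Transition and Critical Edge Law in Temporally Correlated Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the edge behavior of real symmetric $N\times N$ matrices whose upper-triangular rows are independent stationary Gaussian sequences with covariance $(1+|n|)^{-\gamma}$, for every $\gamma>1$. This range contains exactly one transition, at an exponent $\gamma_*\in(3/2,2)$ given by an explicit equation. For $\gamma>\gamma_*$, and also for AR(1) rows with a fixed parameter, the edge is Tracy--Widom. For $1<\gamma<\gamma_*$ the top eigenvalues form a deterministic ladder, the spectrum of a fractional Airy operator. The largest is then asymptotically Gaussian, and a positive fraction of its eigenvector condenses on about $N^{1/\gamma}$ sites. At $\gamma_*$, and throughout the critical window, the top eigenvalues fluctuate on the scale $N^{-1/\gamma}$ and converge to a point process different from the Airy point process. It is an edge limit of deformed GOE matrices with infinitely many critical spikes, located at the fractional Airy eigenvalues.
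\end{abstract}
\maketitle

\section{I. Introduction}

A basic question of random matrix theory is how much dependence the Tracy--Widom (TW) law \cite{TW} of the largest eigenvalue can tolerate. Edge universality has been proved for Gaussian matrices with correlation decay exponent above $2$ \cite{AC}, and for general ensembles with sufficiently fast decay \cite{EKS,AEKS,EHR}. The general theory assumes that the solution of the matrix Dyson equation (MDE) is bounded near the edge, which must be checked model by model. Other edge behavior is known to arise from an external deformation. Examples are the Baik--Ben Arous--P\'ech\'e (BBP) laws \cite{BBP,BV}, their extension to infinitely many parameters in the complex case \cite{BP}, and the partially localized edge of Lee and Schnelli \cite{LS}. Non-summable correlations can make the top eigenvalue of a sample covariance matrix diverge \cite{MNT}.

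We study the centered ensemble of Hisakado and Kaneko \cite{HK}, in which the rows of the upper triangle are independent stationary Gaussian sequences. They conjectured TW fluctuations for AR(1) rows, and for power-law rows with any exponent $\gamma>1$. They left open whether the power-law edge has a transition point, and what its critical behavior is.

We settle these questions for $\gamma>1$ (Theorem~\ref{main}). The AR(1) conjecture is true. The power-law conjecture is true exactly when $\gamma>\gamma_*$, for a threshold $\gamma_*\in(3/2,2)$. Below $\gamma_*$ the edge condenses near one corner of the matrix, and is described by the operator $D_\gamma|\partial_y|^{\gamma-1}+y$ on a half-line. Our main result is the limit law at $\gamma_*$. There all the eigenvalues of this operator become critical BBP spikes at the same time, although the matrix has mean zero and contains no planted signal.

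The proof has three parts. First, we solve the MDE approximately by an integrable two-dimensional flow, and bound the error by a loop expansion in the style of Kac, Murdock and Szeg\H{o} \cite{KMS}. Second, we pass to the random matrix along a flow on which the resolvent is almost a martingale. This is a matrix version of the random characteristics of von Soosten and Warzel \cite{vSW}, and it does not need a bounded MDE solution. Third, we split off a GOE component, an idea going back to Johansson \cite{J}, and prove a continuity theorem for the edge of the deformed GOE. At $\gamma_*$ the deformation corresponds to a density vanishing to an order between $1$ and $2$. The analogous regime at an interior point of the deformed GUE was left aside in \cite[Remark 1.3(4)]{CNV}.

Section II introduces the ensemble and states the results. Section III analyzes the Dyson equation at finite $N$. Section IV derives the edge distribution in each regime, and Section V concludes. Three propositions are proved in the appendices.

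\section{II. The Row-Independent Ensemble and Its Edge}

\subsection{A. The Ensemble}

\begin{definition}[Row-independent matrix \cite{HK}]
Let $\eta_1,\dots,\eta_N$ be independent centered stationary Gaussian sequences with $\E\,\eta_i(j)\eta_i(k)=d_{j-k}$, where
\[
d_n=\rho^{|n|}\quad(0<|\rho|<1)\qquad\text{or}\qquad d_n=(1+|n|)^{-\gamma}\quad(\gamma>1).
\]
Set $S_{ij}=S_{ji}=N^{-1/2}\eta_i(j)$ for $1\le i\le j\le N$. The eigenvalues of $S$ are $\lambda_1\ge\dots\ge\lambda_N$.
\end{definition}

Conjugation by $\diag((-1)^j)$ changes the sign of $\rho$, so we take $\rho>0$. Put $f(\theta)=\sum_nd_ne^{in\theta}$, $f_0=f(0)$, $h=f/f_0$, and $d\mu=d\theta/2\pi$ on $[-\pi,\pi]$. The function $f$ is a mixture of Poisson kernels, so $\min f>0$. Also $f_0-f\ge c\theta^2$. We write $\alpha=\gamma-1$. Riemann sums give, locally uniformly in $\gamma\in(1,2)$,
\begin{equation}\label{cusp}
f_0-f(\theta)\sim D_\gamma|\theta|^\alpha\quad(\theta\to0),\qquad D_\gamma=\int_{\mathbb R}\frac{1-\cos y}{|y|^\gamma}\,dy .
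\end{equation}
We write $\av R=N^{-1}\Tr R$, and $\|R\|_q$ for the unnormalized Schatten norm. The symbol $\tilde O$ hides powers of $\log N$. The letter $\mathsf G$ denotes a GOE matrix with variances $1+\delta_{ij}$.

\subsection{B. Explicit Edge Equation}

\begin{definition}
For $0\le u\le1/f_0$ put
\[
A=\exp\Big(-\int\log(1-uf)\,d\mu\Big),\qquad B=uA,\qquad t=\int_0^uA^2\,du .
\]
Let $t_*<\infty$ be the value of $t$ at $u=1/f_0$. Regard $A,B$ as functions of $t\in[0,t_*]$, and set
\[
z(t)=\frac{A(t)}{\sqrt t},\qquad g(t)=\frac{B(t)}{\sqrt t},\qquad s(t)=\frac{f_0B(t)}{A(t)},\qquad Q=\frac{2t_*A'(t_*-)}{A(t_*)}\in(0,\infty].
\]
Write $z_*=z(t_*)$ and $g_*=g(t_*)=z_*/f_0$.
\end{definition}

With $\Gamma=(A-Bf)^{-1}$, differentiation gives
\begin{equation}\label{ode}
A'=\int f\Gamma\,d\mu,\qquad B'=\int\Gamma\,d\mu,\qquad s'=f_0/A^2,\qquad s(t_*)=1 .
\end{equation}
Under the probability measure $\Gamma d\mu/B'$ we have $A''=B'^2\operatorname{Cov}(f,f\Gamma)$ and $B''=B'^2\operatorname{Cov}(f,\Gamma)$. Both are nonnegative, because $\Gamma$ increases with $f$. Hence $2t^{3/2}g'=2tB'-B\ge t$, and $2t^{3/2}z'=2tA'-A$ has a positive derivative.

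So $z$ has a unique minimizer $t_0$, and we set $\tau=z(t_0)$. If $Q>1$, then $t_0<t_*$ and $z''(t_0)>0$. If $Q\le1$, then $t_0=t_*$.

\begin{proposition}[The threshold]\label{thr}
We have $Q=\infty$ for AR(1) rows and for $\gamma\ge2$. On $1<\gamma<2$, $Q$ is continuous, and $Q=1$ has exactly one root $\gamma_*$. It lies in $(3/2,2)$, with $Q<1$ below it and $Q>1$ above it.
\end{proposition}

The proof is in Appendix A. A rough evaluation suggests $\gamma_*\approx1.6$; we do not use this value.

\subsection{C. Limiting Edge Processes}

\begin{definition}
The \emph{symbol} of a deformed GOE matrix $M=e-\sigma V+\sqrt\sigma\,\mathsf G$, with $e\in\mathbb R$, $\sigma>0$ and $V$ deterministic and symmetric, is
\[
\varphi(w)=e+\sigma w+\Tr(V+w)^{-1}.
\]
\end{definition}

\begin{proposition}[The symbol determines the edge]\label{goe}
Let $M_n$ be deformed GOE matrices with $V_n\ge-w_0$. Suppose that their symbols converge pointwise on $(w_0,\infty)$ to a function $\varphi$ with $\varphi'(w)\to\infty$ as $w\to\infty$. Then the top eigenvalues of $M_n$ converge jointly in law to an infinite sequence $\xi_1\ge\xi_2\ge\cdots$, whose law $\Edge(\varphi)$ depends only on $\varphi$. As $y\to\infty$, with probability tending to one,
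\begin{equation}\label{growth}
\sum_k\Big(\frac1{y-\xi_k}-\frac1{2y-\xi_k}\Big)=\varphi^{-1}(2y)-\varphi^{-1}(y)+O(1).
\end{equation}
\end{proposition}

The proof is in Appendix C. In dimension $n$, the choice $V=\sigma=n^{1/3}$, $e=-n^{2/3}$ gives $M=n^{2/3}(\mathsf G/\sqrt n-2)$, with symbol tending to $w^2$. Thus $\Edge(w^2)$ is the GOE Airy point process, whose top point has the law $\mathrm{TW}_1$.

\begin{definition}[Fractional Airy operator]
For $1<\gamma<2$, let $\mathcal A_\gamma$ be the operator on $L^2(0,\infty)$ with quadratic form
\[
\mathcal E(\psi)=\frac12\iint_{\mathbb R^2}\frac{(\psi(y)-\psi(y'))^2}{|y-y'|^\gamma}\,dy\,dy'+\int_0^\infty y\,\psi(y)^2dy ,
\]
where $\psi$ is extended by zero. Its eigenvalues are $0<\mathfrak a_1<\mathfrak a_2\le\cdots$, and its normalized nonnegative ground state is $\psi_1$.
\end{definition}

The spectrum is discrete because the form domain embeds compactly in $L^2$. The ground state is simple because $\mathcal E(|\psi|)<\mathcal E(\psi)$ whenever $\psi$ changes sign. The associated length and energy scales are
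\[
\ell=(g_*^2N)^{1/\gamma},\qquad \epsilon=\frac{\ell}{g_*N}=g_*\ell^{-\alpha}.
\]
Note that $N\epsilon^{1+1/\alpha}\asymp1$, and that $N\epsilon^2\ge N^c$ because $\gamma<2$. To $v\in\mathbb R^N$, extended by zero, we associate $\psi_v(y)=\sqrt\ell\,v_{N-\lfloor\ell y\rfloor}$.

\subsection{D. The Three Regimes}

\begin{theorem}\label{main}
The following hold as $N\to\infty$. Sequences converge in the sense of finite-dimensional distributions.
\begin{enumerate}
\item[(a)] \textbf{Tracy--Widom regime.} For AR(1) rows with fixed $\rho$, and for power-law rows with fixed $\gamma>\gamma_*$,
\[
\big(\kappa N^{2/3}(\lambda_k-\tau)\big)_{k\ge1}\Rightarrow\Edge(w^2),\qquad\kappa=\big(2g'(t_0)^2/z''(t_0)\big)^{1/3}.
\]
\item[(b)] \textbf{Critical window.} Let $\gamma=\gamma_N\to\gamma_*$ with $\ell^2(1-Q)/(2N)\to\beta\in\mathbb R$, where $\ell,Q,z_*$ are evaluated at $\gamma_N$. Then
\[
\big(\ell(\lambda_k/z_*-1)\big)_{k\ge1}\Rightarrow\Edge(\varphi_\beta).
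\]
Here $\varphi_\beta$ is the unique function on $(0,\infty)$ such that
\begin{equation}\label{symbol}
\varphi_\beta''(w)=\sum_k\frac2{(\mathfrak a_k+w)^3},\qquad
\varphi_\beta(w)=\frac{(w/D_{\gamma_*})^{1/\alpha}}{|\sin(\pi/\alpha)|}+\beta w+o(1)\quad(w\to\infty),
\end{equation}
with $\mathfrak a_k$ and $\alpha$ evaluated at $\gamma_*$. The case $\gamma=\gamma_*$ is $\beta=0$.
\item[(c)] \textbf{Condensed regime.} For fixed $1<\gamma<\gamma_*$ and each fixed $k$,
\[
\frac N\ell\Big(1-\frac{\lambda_k}{z_*}\Big)\to\frac{1-Q}2\,\mathfrak a_k\quad\text{in probability}.
\]
Moreover $\Var\lambda_1\asymp1/N$, and $(\lambda_1-\E\lambda_1)/\sqrt{\Var\lambda_1}\Rightarrow\mathcal N(0,1)$. If $v_1$ is the top unit eigenvector and $\phi$ is a deterministic unit vector with $\psi_\phi\to\psi_1$ in $L^2$, then $(\phi^Tv_1)^2\to z_*g_*(1-Q)/2>0$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}[The critical process is not Airy]
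The sum in Eq.~\eqref{growth} grows like $y^{\gamma_*-1}$ for $\Edge(\varphi_\beta)$, and $\gamma_*-1>1/2$. It grows like $y^{1/2}$ for the Airy point process and, by interlacing, for every critical BBP process of finite rank. So $\Edge(\varphi_\beta)$ is not an affine image of any of these.
\end{remark}

\begin{remark}[Location of the edge]
For AR(1) rows, Jensen's formula gives $1/A+\rho^2A=1+\rho^2-u(1-\rho^2)$. Hence $dt/dA=(1-\rho^2A^2)/(1-\rho^2)$, and
\[
\tau^2=\frac{2A(1-\rho^2)}{1-\rho^2A^2},\qquad\text{where}\quad\rho^2A^3+3A=6-2\rho^2 .
\]
At $\rho=0.3,0.5,0.7$ this gives $2.12,2.36,2.87$, close to the simulated values $2.13,2.36,2.89$ of \cite{HK}. The scalar self-consistent equation proposed there gives $2.167,2.465,3.047$. It misses the dependence of the covariance on the position in the triangle. For power-law rows, $t_*\le A(t_*)^2/f_0$, so $z_*^2\ge f_0=2\zeta(\gamma)-1$. Thus the edge diverges as $\gamma\downarrow1$, contrary to the numerical indication in \cite{HK}.
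\end{remark}

\section{III. The Dyson Equation at Finite $N$}

\subsection{A. The Covariance Operator}

Let $T=(d_{j-k})_{j,k\le N}$, let $\Pi_i$ project onto the coordinates $j\ge i$, and put $T_i=\Pi_iT\Pi_i$. Fix a constant $0\le\vartheta\le\frac12\min f$. Since $T\ge2\vartheta$, we can write in law
\begin{equation}\label{split}
S=W+\sqrt{\vartheta/N}\,\mathsf G ,
\end{equation}
with $W$ centered, Gaussian and independent of $\mathsf G$. Define $\cS$ and $\cC$ by
\[
\cS[R]=\diag(\av{T_iR})_i+\frac1N\sum_iR_{ii}T_i-\vartheta\av R,\qquad \E\,WRW=\cS[R]+\cC[R].
\]
The map $\cS$ is self-adjoint for the trace pairing. It preserves positivity because $T_i\ge\vartheta\Pi_i$. For $1\le q\le\infty$,
\begin{equation}\label{cov}
\begin{gathered}
\|\cS[R]\|\le C\max_i\big(|\av{T_iR}|+|\av{\Pi_iR}|\big)\le\frac CN\|R\|_1,\\
\|\cC[R]\|_q\le\frac{C\log^2N}N\|R\|_q,\qquad\Var\Tr(RW)\le\frac CN\|R\|_2^2 .
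\end{gathered}
\end{equation}
The first line holds because a matrix with entries bounded by $d_{j-k}$ has norm at most $f_0$. The variance bound follows from $T\le f_0$.

For the bound on $\cC$, write $\sqrt NS=U+U^T-\diag U$ with $U$ upper triangular. The first two terms of $\cS$ come from $\E\,URU^T$ and $\E\,U^TRU$. Next, $\E\,URU=\triangle(\triangle(R^T)T)$, where the triangular truncation $\triangle$ has norm $O(\log N)$ on every Schatten class \cite{KP}. The terms containing $\diag U$ are $\diag(\triangle(T)R)$, $\diag(R)\triangle(T)$ and $\diag R$. The others are transposed versions of these, and the GOE contributes $-\vartheta R^T/N$.

\subsection{B. An Explicit Approximate Solution}

For $t<t_*$ put $a_j=A(tj/N)/\sqrt t$, $b_j=B(tj/N)/\sqrt t$ and $s_j=s(tj/N)$. Define
\[
H=\big(a_j\delta_{jk}-b_{j\wedge k}\,d_{j-k}\big)_{j,k\le N},\qquad Y=H^{-1},\qquad\omega(t)=z(t)-\vartheta g(t).
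\]
We work in one of two settings.
\begin{enumerate}
\item[(R)] The covariance $d$ is fixed, and $t\le t_0$ stays in a compact subset of $(0,t_*)$.
\item[(L)] The rows are power-law with $\gamma=\gamma_N\to\gamma_\infty\in(1,\gamma_*]$, and $t=t_w:=t_*(1-w\ell/N)$ with $w$ in a compact subset of $(0,\infty)$.
\end{enumerate}
In both settings $A'$ and $B'$ are bounded on $[0,t]$. So $a_j\asymp1$, the increments of $a_j$ and $b_j$ are $O(1/N)$, and $s_{j+1}-s_j\asymp1/N$. Moreover $1-s_N\asymp\delta:=t_*-t$ and $z'(t)\le o(1)$.

\begin{lemma}[Loop expansion]\label{loop}
We have $H\ge c\delta$, $\av{Y^2}\le C$, and
\begin{equation}\label{resid}
\|H+\cS[Y]-\omega(t)\|+|\av Y-g(t)|\le\frac C{N\delta}.
\end{equation}
In (L) these constants do not depend on $w$. In (L) we also have
\begin{equation}\label{schatten}
\av{Y^3}\le N^{-c}/\epsilon,\qquad\Tr Y^q=O(\epsilon^{-q})\quad\text{for real }q>1+1/(\gamma_\infty-1).
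\end{equation}
\end{lemma}

\begin{proof}
Let $X_n$ be the random walk from $0$ with step law $p(j)=d_j/f_0$, and let $p_n=\mathbb P(X_n=0)=\int h^nd\mu$. In (L), Eq.~\eqref{cusp} gives $\sup_j\mathbb P(X_n=j)\le p_n\le Cn^{-1/\alpha}$.

Write $H=\mathsf a^{1/2}(1-\mathsf P)\mathsf a^{1/2}$ with $\mathsf a=\diag(a_j)$. As $a_j$ increases, $0\le\mathsf P_{jk}\le s_{j\wedge k}\,p(j-k)$. So $\|\mathsf P\|\le s_N$ and $H\ge c\delta$. The arithmetic--geometric mean inequality, applied to each closed path, gives
\[
\Tr\mathsf P^n\le p_n\sum_js_j^n\le Cp_n\frac Nn\,e^{-cn\delta}.
\]
Expanding $(1-\mathsf P)^{-q}$, we obtain in (L)
\[
\av{Y^q}\le C+C\sum_{n\ge1}n^{q-2-1/\alpha}e^{-cn\delta}.
\]
Since $\alpha<1$ and $\delta\asymp w\epsilon$, this gives the moment bounds. In (R), $Y$ is bounded.

The Neumann series for $Y$ reads
\[
Y_{jj}=\sum_{n\ge0}\E[\mathsf w_j;X_n=0],\qquad
\Tr T_iY=f_0\sum_{j\ge i}\sum_{n\ge0}\E[\mathsf w_j;\ j+X_n\ge i,\ X_{n+1}=0].
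\]
Here $\mathsf w_j=a_j^{-1}\prod_{l=1}^n\big(f_0b_{j+(X_{l-1}\wedge X_l)}/a_{j+X_l}\big)$ if the path $j+X$ stays in $[1,N]$, and $\mathsf w_j=0$ otherwise. Replace $\mathsf w_j$ by $s_j^n/a_j$ and drop the condition $j+X_n\ge i$. By Eq.~\eqref{ode}, the contributions of the site $j$ become $\sqrt tB'(tj/N)$ and $\sqrt tA'(tj/N)$.

To bound the error, fix a path with maximal displacement $\Delta$. There is no error if $\Delta=0$. Otherwise, $O(\Delta)$ roots $j$ lie within $\Delta$ of $1$, $i$ or $N$, and each costs $O(s_N^n)$. For any other root, every factor of the product lies in
\[
I_j=[0,s_N]\cap[s_j-C\Delta/N,\ s_j+C\Delta/N],
\]
so the cost is at most $C\int_{I_j}nx^{n-1}dx$. Each $x$ lies in $O(\Delta)$ of these intervals. The total over $j$ is therefore $O(\Delta s_N^n)$.

Bounding $\Delta$ by the sum of the step lengths,
\[
\E[\Delta;X_n=0]\le n\sum_j|j|\,p(j)\,\mathbb P(X_{n-1}=j).
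\]
This is always $O(n)$, which suffices in (R). In (L) it is $O(1)$: use $|j|p(j)\le C(1+|j|)^{-\alpha}$ and split the sum at $|j|=n^{1/\alpha}$. Summing over $n$, the error is $O(1/\delta)$ in both settings.

Riemann sums of the bounded monotone functions $A',B'$ now give
\[
\frac1N\sum_{j\le i}Y_{jj}=b_i+O\Big(\frac1{N\delta}\Big),\qquad\av{T_iY}=z(t)-a_i+O\Big(\frac1{N\delta}\Big).
\]
Inserting these in the definition of $\cS$ proves Eq.~\eqref{resid}.
\end{proof}

From now on we assume $\omega'(t)\le-c$. This holds whenever $\vartheta>0$. It also holds for $\vartheta=0$ in (L) when $\gamma_\infty<\gamma_*$. A dot denotes $\partial_t$.

\begin{lemma}[Stability]\label{stab}
The matrix $\Theta=\dot H/\omega'(t)$ satisfies
\begin{equation}\label{theta}
1-o(1)\le\Theta\le C,\qquad\|\Theta-\cS[Y\Theta Y]-1\|=o(1),
\end{equation}
with $C$ independent of $w$.
\end{lemma}

\begin{proof}
The entries of $\dot H$ are $O(d_{j-k})$, so $\|\Theta\|\le C$. Let $E(t)=H+\cS[Y]-\omega(t)$. Then $\dot E/\omega'=\Theta-\cS[Y\Theta Y]-1$, and by Eq.~\eqref{cov}
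\[
\|\ddot E\|\le C\Big(1+\sup_{[0,t]}(A''+B'')+\av{Y^3}\Big).
\]
This is $O(1)$ in (R). In (L) it is $o(1/\epsilon)$, by Eq.~\eqref{schatten} and
\[
A''+B''\le C\int(1-sh)^{-2}d\mu=C\sum_n(n+1)p_ns^n .
\]
Taylor's formula on $[t-\eta,t]$ gives $\|\dot E\|\le2\eta^{-1}\sup\|E\|+\eta\sup\|\ddot E\|$. Take $\eta=N^{-1/2}$ in (R) and $\eta=\epsilon$ in (L). By Eq.~\eqref{resid}, $\|\dot E\|=o(1)$.

For the lower bound, write $-\dot H=\diag(-\dot a_j)+\sum_i(\dot b_i-\dot b_{i-1})T_i$. Since $2tA'-A$ increases, $\dot a_j\le z'(t)\le o(1)$. Since $B$ is convex, $b_i-b_{i-1}=\int_{(i-1)/N}^{i/N}\sqrt tB'(tx)\,dx$ increases with $t$. Hence $\Theta\ge-o(1)$. Positivity of $\cS$ and $\av{Y^2}\le C$ then give $\Theta=1+\cS[Y\Theta Y]+o(1)\ge1-o(1)$.
\end{proof}

\subsection{C. Emergence of the Fractional Airy Operator}

In (L) put $Z=\lim g_*t_*|\omega'(t_*)|$, so that
\begin{equation}\label{omega}
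\omega(t_w)=\omega(t_*)+Z\epsilon w+o(\epsilon).
\end{equation}

\begin{lemma}\label{airy}
In (L), with $w$ fixed, the $k$th lowest eigenvalue of $H/\epsilon$ tends to $\mathfrak a_k+w$, where $\mathfrak a_k$ is taken at $\gamma_\infty$. The ground state $v$ satisfies $\psi_v\to\pm\psi_1$. For every integer $p>1+1/(\gamma_\infty-1)$,
\begin{equation}\label{powers}
(Z\epsilon)^p\Tr(Y\Theta)^p\to\sum_k(\mathfrak a_k+w)^{-p}<\infty .
\end{equation}
\end{lemma}

\begin{proof}
With $v_j=0$ for $j>N$,
\[
v^THv=\frac12\sum_{j,k\ge1}b_{j\wedge k}d_{j-k}(v_j-v_k)^2+\sum_j\big(a_j(1-s_j)+O(N^{-\alpha})\big)v_j^2 .
\]
The error term is $\sum_{k<j}(b_j-b_k)d_{j-k}$, with $b_k=0$ for $k\le0$, and it is $o(\epsilon)$.

Express $v^THv/\epsilon$ through $\psi_v$. At $j=N-\lfloor\ell y\rfloor$, Eq.~\eqref{ode} shows that the potential $a_j(1-s_j)/\epsilon$ tends to $y+w$ locally uniformly, and is at least $c(y+w)$ for $1\le j\le N$. The kernel becomes $(b_{j\wedge k}/g_*)\,\ell^\gamma d_{j-k}$, which tends to $|y-y'|^{-\gamma_\infty}$. Three facts follow.

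(i) Unit vectors with $v^THv\le C\epsilon$ give a precompact sequence $\psi_v$ in $L^2$. Indeed $\int y\psi_v^2\le C$. On an interval of length $\eta$ in a bounded region, the kernel is at least $c(\eta+2/\ell)^{-\gamma}$. So, for large $N$, averaging $\psi_v$ over a grid of mesh $\eta$ changes it there by $O(\eta^{\alpha/2})$ in $L^2$.

(ii) If $\psi_v\to\psi$, then $\liminf v^THv/\epsilon\ge\mathcal E(\psi)+w\|\psi\|^2$, by Fatou's lemma.

(iii) For discretizations of $\psi\in C_c^\infty(0,\infty)$, $v^THv/\epsilon$ converges to this lower bound. Such functions form a core for $\mathcal E$.

The min--max principle now gives the convergence of the eigenvalues and of the ground state.

For vectors as in (i), precompactness gives $\|Tv-f_0v\|\to0$, and the mass of $v$ concentrates where $N-j=o(N)$. There $\dot a_j=z'(t_*)+o(1)$ and $\dot b_j=g'(t_*)+o(1)$. Since $z-f_0g=z(1-s)$, Eq.~\eqref{ode} gives
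\begin{equation}\label{slope}
z'(t_*)-f_0g'(t_*)=-1/(g_*t_*).
\end{equation}
Thus $\|\Theta v-v/Z\|\to0$. As $\Theta\asymp1$, only such vectors matter in the min--max problem for $v^THv/(\epsilon\,v^T\Theta v)$. So the $k$th largest eigenvalue of $Z\epsilon Y\Theta$ tends to $(\mathfrak a_k+w)^{-1}$. Equation~\eqref{schatten}, with $q$ slightly below $p$, controls the tail of the sum.
\end{proof}

\subsection{D. Transfer to the Random Matrix}

\begin{proposition}\label{transfer}
Let $H>0$, $\Theta$ and $\omega$ be deterministic. Put $Y=H^{-1}$, $\Lambda=\|Y\|_3$ and $\varrho=\|H+\cS[Y]-\omega\|$. Assume Eq.~\eqref{theta} and
\[
\av{Y^2}\le C,\qquad\Lambda\le N^{1/2-c},\qquad\varrho\le N^{-1/2}.
\]
Fix an integer $p\ge3$ and a deterministic unit vector $\phi$. With probability tending to one, $\omega-W>0$, and $G=(\omega-W)^{-1}$ satisfies
\begin{align}
|\av G-\av Y|&\le C'\varrho+o(\Lambda/N),\label{t1}\\
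\Tr G^p&=(1+o(1))\Tr(Y\Theta)^p+\mathbf 1_{p\ge4}\,\tilde O\big(\av{Y^3}\Tr Y^{p-1}\big),\label{t2}\\
\phi^TG\phi&=\phi^TY\phi+o(\|Y\|_p).\label{t3}
\end{align}
Here $C'$ depends only on the upper bounds for $\av{Y^2}$ and $\Theta$.
\end{proposition}

The proof is in Appendix B. By Lemmas~\ref{loop} and~\ref{stab}, the hypotheses hold in (R) and in (L), with $\omega=\omega(t)$.

\section{IV. Edge Distribution in the Three Regimes}

\subsection{A. Reduction to a Deformed GOE}

For parts (a) and (b) of Theorem~\ref{main} we take $\vartheta>0$. Let $\hat t$ be a base point and $L$ a scale. By Eq.~\eqref{split}, conditionally on $W$, the matrix $L(S-z(\hat t))$ is a deformed GOE with
\[
e=L(\omega(\hat t)-z(\hat t)),\qquad\sigma=\frac{\vartheta L^2}N,\qquad V=\frac N{\vartheta L}\big(\omega(\hat t)-W\big).
\]
Its symbol is
\begin{equation}\label{phiN}
\varphi_N(w)=L\big[\omega+\vartheta\av{(\omega-W)^{-1}}-z(\hat t)\big],\qquad\omega=\omega(\hat t)+\vartheta Lw/N .
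\end{equation}
It suffices to show that $V$ is bounded below with probability tending to one, and that $\varphi_N$ converges in probability. Every subsequence then has a further subsequence along which Proposition~\ref{goe} applies almost surely.

\subsection{B. Exponential Decay and $\gamma>\gamma_*$}

Take $\hat t=t_0$ and $L=\kappa N^{2/3}$. For $w>0$ let $t=t_0-wL/(Ng'(t_0))$, which falls under (R). Since $z'(t_0)=0$, the point $\omega(t)$ corresponds in Eq.~\eqref{phiN} to some $w_N\to w$.

Here $\Lambda=O(N^{1/3})$ and $\varrho=O(1/N)$. Proposition~\ref{transfer} and Eq.~\eqref{resid} give $V+w_N>0$ and
\[
\varphi_N(w_N)=L\,(z(t)-\tau)+o(1)=w^2+o(1).
\]
By convexity, $\varphi_N(w)\to w^2$ for all $w>0$. This proves (a).\qed

\subsection{C. The Critical Window}

Take $\hat t=t_*$ and $L=\ell/z_*$. Since $z'(t_*)\to0$, Eq.~\eqref{slope} gives $Z=\lim\vartheta/f_0$, so $\vartheta L/N\sim Z\epsilon$. By Eq.~\eqref{omega}, the point $\omega(t_w)$ again corresponds to some $w_N\to w$.

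\emph{Step 1 (second derivative).} Because $\gamma_*>3/2$, Eqs.~\eqref{schatten} and~\eqref{powers} apply with exponent $3$. In particular $\Lambda=O(1/\epsilon)$. Proposition~\ref{transfer} gives $V+w_N>0$ and
\[
\varphi_N''(w_N)=2(\vartheta L/N)^3\Tr G^3\to2\sum_k(\mathfrak a_k+w)^{-3}.
\]
The convergence of $\varphi_N''$ is locally uniform, since these functions are monotone.

\emph{Step 2 (values).} Equations~\eqref{resid} and~\eqref{t1}, with $\delta=t_*w\ell/N$, give
\[
\big|\varphi_N(w_N)-\ell\,(z(t_w)/z_*-1)\big|\le C/w+o(1),
\]
with $C$ independent of $w$.

\emph{Step 3 (the main term).} Put
\[
q(t)=\frac{2tA'}A=\frac{2f_0}{z(t)^2}\int\frac{h\,d\mu}{1-s(t)h},\qquad\text{so that}\quad q(t_*)=Q .
\]
Then
\[
\frac d{dw}\,\ell\log z(t_w)=\frac{t_*}{t_w}\,\frac{\ell^2}{2N}\big(1-q(t_w)\big).
\]
Replacing $z(t_w)$ by $z_*$ in $q$ costs $O(\ell^3/N^2)$, which is $o(1)$ as $\gamma_*>3/2$. Also $1-s(t_w)\sim w\ell^{-\alpha}/f_0$. Substitute $\theta=x/\ell$ and use Eq.~\eqref{cusp}:
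\begin{align*}
\frac{\ell^2}{2N}\big(Q-q(t_w)\big)
&=\frac{\ell^{1-\alpha}}{f_0}\int\frac{(1-s)h^2\,d\mu}{(1-h)(1-sh)}+o(1)\\
&\to\frac1\pi\int_0^\infty\frac{w\,dx}{D_{\gamma_*}x^\alpha(D_{\gamma_*}x^\alpha+w)}
=\frac{(w/D_{\gamma_*})^{1/\alpha}}{\alpha w\,|\sin(\pi/\alpha)|}.
\end{align*}
For bounded $w$ the rescaled integrand is at most $C\min(|x|^{-\alpha},|x|^{-2\alpha})$, and $\alpha$ stays in a compact subset of $(1/2,1)$. This justifies the limit and its integration in $w$. We obtain
\[
\ell\,(z(t_w)/z_*-1)\to\beta w+(w/D_{\gamma_*})^{1/\alpha}/|\sin(\pi/\alpha)| .
\]

\emph{Step 4 (conclusion).} Pass to a subsequence along which Steps 1 and 2 hold almost surely for all rational $w$. The functions $\varphi_N$ are then locally precompact, and every limit satisfies Eq.~\eqref{symbol}. Two solutions of Eq.~\eqref{symbol} differ by an affine function that vanishes at infinity. So $\varphi_\beta$ exists, is unique, and $\varphi_N\to\varphi_\beta$. It is convex and superlinear, so $\varphi_\beta'\to\infty$. This proves (b).\qed

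\subsection{D. The Condensed Regime}

Take $\vartheta=0$, so that $W=S$ and $Z=g_*t_*|z'(t_*)|=z_*g_*(1-Q)/2$. Put $K=(z_*-S)/(Z\epsilon)$, with eigenvalues $y_1\le y_2\le\cdots$. By Eq.~\eqref{omega}, the resolvent at $z(t_w)$ satisfies $Z\epsilon G=(K+w_N)^{-1}$ with $w_N\to w$.

\emph{The ladder.} For $p>2+1/\alpha$, the last term in Eq.~\eqref{t2} is $o(\epsilon^{-p})$ by Eq.~\eqref{schatten}. Hence
\[
\sum_k(y_k+w_N)^{-p}\to\sum_k(\mathfrak a_k+w)^{-p}
\]
in probability for all large $p$, and all the terms are positive. Convergence of these power sums forces $y_k\to\mathfrak a_k$ for each $k$. This is the first claim of (c).

\emph{The eigenvector.} By Lemma~\ref{airy}, $\phi$ is within $o(1)$ of a ground state of $H$. So Eq.~\eqref{t3} gives $\phi^T(K+w_N)^{-1}\phi\to Z/(\mathfrak a_1+w)$ for every $w>0$. The spectral measure of $K$ at $\phi$ therefore converges vaguely to $Z\delta_{\mathfrak a_1}$. Since $\mathfrak a_1<\mathfrak a_2$, we get $(\phi^Tv_1)^2\to Z$.

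\emph{The fluctuations.} We use Chatterjee's inequality \cite[Theorem 2.2]{Ch}. For a $C^2$ function $F$ of a standard Gaussian vector with $\E F^4<\infty$, the total variation distance from $F$ to the normal law with the same mean and variance is at most
\[
2\sqrt5\,(\E|\nabla F|^4)^{1/4}(\E\|\nabla^2F\|^4)^{1/4}/\Var F .
\]
Let $\varkappa=1/(\sqrt N\epsilon)\le N^{-c}$. By Eq.~\eqref{cov}, $K$ is an affine function of a standard Gaussian vector, with Lipschitz constant $O(\varkappa)$ for $\|\cdot\|_2$.

Choose $\Phi\in C_c^\infty(\mathbb R)$ with $\Phi(y)=y$ near $\mathfrak a_1$ and $\Phi=0$ on $[(\mathfrak a_1+\mathfrak a_2)/2,\infty)$. Put $F=\Tr\Phi(K)$. By Gaussian concentration of $y_1$ and $y_2$, outside an event of probability $O(e^{-c/\varkappa^2})$ we have $F=y_1$ and $\Phi'(K)=v_1v_1^T$. Hence $\E|\nabla F|^4=O(\varkappa^4)$, and $\Var F=O(\varkappa^2)$. Also $\|\nabla^2F\|=O(\varkappa^2)$, because $K\mapsto\Phi'(K)$ is Lipschitz for $\|\cdot\|_2$.

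For a lower bound on the variance, use Eq.~\eqref{split} with a positive GOE fraction $\vartheta'$. Integration by parts gives
\[
\big|\E[F\,\phi^T\mathsf G\phi]\big|=\frac{2\sqrt{\vartheta'}\,\varkappa}Z\,\big|\E\,\phi^T\Phi'(K)\phi\big|\sim2\sqrt{\vartheta'}\,\varkappa .
\]
So $\Var F\asymp\varkappa^2$, and the total variation distance is $O(\varkappa)$. Finally, $F-y_1$ is smaller in $L^2$ than any power of $1/N$. This proves (c).\qed

\section{V. Concluding Remarks}

The edge of the row-independent ensemble with summable correlations is decided by the single number $Q$. When $Q>1$, the function $z(t)$ reaches its minimum while $H$ is still uniformly positive, and the edge is Tracy--Widom. When $Q<1$, $H$ becomes singular first, at zero frequency in the last coordinates, and its low modes give the top eigenvalues. At $Q=1$ the two events coincide. Table~\ref{tab} summarizes the result.

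\begin{table}[h]
\caption{Edge regimes established in Theorem~\ref{main}.}\label{tab}
\begin{tabular}{lccc}
\hline\hline
 & $1<\gamma<\gamma_*$ & $\gamma=\gamma_*$ & $\gamma>\gamma_*$, or AR(1)\\
\hline
Criterion & $Q<1$ & $Q=1$ & $Q>1$\\
Scale of $\tau-\lambda_k$ & $N^{-(\gamma-1)/\gamma}$ & $N^{-1/\gamma_*}$ & $N^{-2/3}$\\
Fluctuation of $\lambda_1$ & $N^{-1/2}$ & $N^{-1/\gamma_*}$ & $N^{-2/3}$\\
Law of $\lambda_1$ & Gaussian & top of $\Edge(\varphi_0)$ & $\mathrm{TW}_1$\\
\hline\hline
\end{tabular}
\end{table}

We have not treated $\gamma\le1$ or non-Gaussian rows. The critical process is specified by its symbol, and we do not have a closed formula for its distribution function.

\section{Appendix A. Existence and Location of the Threshold}

We prove Proposition~\ref{thr}. Put $\chi=h/(1-h)$ and $k=\int\chi\,d\mu$. The substitution $uf_0=1-v$ gives
\[
Q=2k\Psi,\qquad\Psi=\int_0^1\exp\Big(-2\int\log(1+v\chi)\,d\mu\Big)dv>0 .
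\]
For AR(1) rows and for $\gamma\ge2$ we have $1-h\le C|\theta|$, so $k=\infty$. On $(1,2)$, $Q$ is finite and continuous by Eq.~\eqref{cusp}.

Jensen's inequality gives $\Psi>\int_0^1(1+vk)^{-2}dv=1/(1+k)$. Hence $Q\le1$ implies $k<1$. By Fatou's lemma $k\to\infty$ as $\gamma\uparrow2$, so $Q>1$ near $2$.

\emph{Uniqueness.} Writing $d_n$ as a Gamma mixture of $e^{-\lambda|n|}$, as in \cite{HK}, we get
\[
h(\theta)=\E\,\frac{\sinh^2(\lambda/2)}{\sinh^2(\lambda/2)+\sin^2(\theta/2)},
\]
where $\lambda$ has density proportional to $\lambda^{\gamma-1}e^{-\lambda}\coth(\lambda/2)$. So $h$ decreases on $[0,\pi]$. These densities have increasing likelihood ratios, so $h$ strictly increases with $\gamma$ for $\theta\ne0$.

For $\gamma<\gamma'<2$, interpolate linearly between the two functions $\chi$. Along this segment $\dot k>0$ and
\[
\dot Q/Q\ge\dot k\,(1/k-2\bar v),
\]
where $\bar v$ is the mean of $v$ under the normalized integrand of $\Psi$. That integrand decreases in $v$, so $\bar v\le1/2$. Thus $\dot Q>0$ wherever $Q\le1$. Consequently $Q(\gamma')\le1$ implies $Q(\gamma)<Q(\gamma')$. It remains to show that $Q(3/2)<1$.

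\emph{The bound at $\gamma=3/2$.} Here $f_0=2\zeta(3/2)-1=4.2247\ldots$, and
\[
\int h\,d\mu=1/f_0=0.2367\ldots,\qquad\int h^2d\mu=(2\zeta(3)-1)/f_0^2<0.0787 .
\]
We have $f+1=2\operatorname{Re}[e^{-i\theta}\mathrm{Li}_{3/2}(e^{i\theta})]$. For $0<\theta\le1/4$, the expansion of the polylogarithm gives
\begin{align*}
f_0-f\ge{}&4\sqrt{\pi\theta}\cos(\theta+\pi/4)+2\zeta(3/2)(1-\cos\theta)\\
&-2\zeta(1/2)\,\theta\sin\theta-2\sum_{j\ge2}|\zeta(3/2-j)|\,\theta^j/j! .
\end{align*}
The functional equation gives $|\zeta(3/2-j)|\le j!/2$ for $j\ge2$. So the last term has size at most $4\theta^2/3$, less than the second term. The third term is positive. Since $1/4+\pi/4<\pi/3$, we get $f_0-f\ge2\sqrt{\pi\theta}$. By monotonicity, $1-h\ge\min(0.8\sqrt\theta,\,0.4)$ on $[0,\pi]$.

Now $\chi=h+h^2/(1-h)$. With $v=0.8\sqrt\theta$,
\[
k\le\int h\,d\mu+\frac1{0.4}\int h^2d\mu+\frac2{0.64\pi}\int_0^{0.4}(1-v)^2\Big(1-\frac v{0.4}\Big)dv<0.237+0.197+0.152 .
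\]
Since $\log(1+v\chi)\ge vh$, we also have $\Psi\le\frac{f_0}2(1-e^{-2/f_0})<0.8$. Therefore $Q(3/2)<0.94$.\qed

\section{Appendix B. The Resolvent Flow}

We prove Proposition~\ref{transfer}. Let $W_r$, $0\le r\le1$, be a matrix Brownian motion with $W_1=W$. Define $G_r$ and $\Theta_r$ by
\begin{equation}\label{flow}
G_r^{-1}=H+\int_0^r\cS[G_{r'}]\,dr'-W_r,\qquad\Theta_r=\Theta-\int_0^r\cS[G_{r'}\Theta_{r'}G_{r'}]\,dr' .
\end{equation}
Drop the time index and write $G^{[j]}=G(\Theta G)^{j-1}$. It\^o's formula gives
\begin{align}
dG={}&G\,dW\,G+G\cC[G]G\,dr,\label{i1}\\
dG^{[2]}={}&G^{[2]}dW\,G+G\,dW\,G^{[2]}\notag\\
&+\big(G\cC[G]G^{[2]}+G^{[2]}\cC[G]G+G\cC[G^{[2]}]G\big)dr,\label{i2}\\
d\Tr(G\Theta)^p={}&p\Tr(G^{[p+1]}dW)+\frac p2\sum_{j=3}^{p-1}\Tr\big(G^{[p+2-j]}\cS[G^{[j]}]\big)dr\notag\\
&+\Big(p\Tr G^{[p+1]}\cC[G]+\frac p2\sum_{j=2}^p\Tr G^{[p+2-j]}\cC[G^{[j]}]\Big)dr.\label{i3}
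\end{align}
In Eq.~\eqref{i3}, the $\cS$ terms with $j=2$ and $j=p$ have canceled against the drift of $\Theta_r$, by self-adjointness of $\cS$.

Choose a constant $K_0\ge4\av{Y\Theta Y}+1$. Let $r_*$ be the first time, capped at $1$, at which one of the following occurs:
\begin{enumerate}
\item[(i)] $\av{G_r^2}=K_0$;
\item[(ii)] $\|\Theta_r-(1-r)\Theta-r\|=1/2$;
\item[(iii)] $\Tr G_r^q=\log N\,\Tr Y^q$ for some integer $3\le q\le p$.
\end{enumerate}
Up to $r_*$ the solution exists, $G_r>0$, $1/3\le\Theta_r\le C$, and $\|G_r\|\le\|G_r\|_3=\tilde O(\Lambda)$. Put $\varkappa=\Lambda/\sqrt N\le N^{-c}$.

\emph{Step 1 (the flow does not stop).} By Eq.~\eqref{cov} and H\"older's inequality, the drift of $\Tr G^q$ is at most
\[
\frac CN\sum_{j=2}^q\Tr G^j\Tr G^{q+2-j}+\frac{C\log^2N}N\Tr G^{q+2}\le C\big(\av{G^2}+1\big)\Tr G^q .
\]
Here we used the log-convexity of $j\mapsto\Tr G^j$. By the Gronwall and Markov inequalities, (iii) has probability $O(1/\log N)$.

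Let $R$ be one of the $2N$ matrices $T_i,\Pi_i$. By Eq.~\eqref{i1}, $\Tr RG$ has quadratic variation $\tilde O(\Lambda^4/N)$ and drift $\tilde O(\Lambda^3/N)$. By Eq.~\eqref{i2}, the corresponding bounds for $\Tr RG^{[2]}$ are $\tilde O(\Lambda^6/N)$ and $\tilde O(\Lambda^4/N)$. Apply the exponential martingale inequality and a union bound. With probability tending to one, for all such $R$ and all $r\le r_*$,
\begin{equation}\label{mart}
\av{R(G_r-Y)}=\tilde O(\varkappa\Lambda/N),\qquad\av{R(G_r^{[2]}-Y\Theta Y)}=\tilde O(\varkappa^3).
\end{equation}
Together with Eqs.~\eqref{cov} and~\eqref{theta}, this gives $\Theta_r=(1-r)\Theta+r+o(1)$, which excludes (ii). As $\Pi_1=1$, it also gives $\av{G_r^2}\le3\av{G_r^{[2]}}<K_0$, which excludes (i). So $r_*=1$ with probability tending to one, and $\Theta_1=1+o(1)$.

\emph{Step 2 (power sums and entries).} In Eq.~\eqref{i3}, the martingale and the $\cC$ terms contribute $\tilde O(\varkappa\Tr Y^p)$. By log-convexity, the $\cS$ terms contribute $\tilde O(\av{Y^3}\Tr Y^{p-1})$, and there are none if $p=3$. Since $\Tr Y^p\asymp\Tr(Y\Theta)^p$, Eq.~\eqref{t2} holds for $G_1$. Likewise Eq.~\eqref{i1} gives $\phi^T(G_1-Y)\phi=\tilde O(\varkappa\|Y\|_p)$.

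\emph{Step 3 (conclusion).} We have $G_1^{-1}=\omega-W+E$, where $\|E\|\le\varrho+\tilde O(\varkappa\Lambda/N)$ by Eq.~\eqref{mart}. Thus $\|E\|\,\|G_1\|\to0$. So $\omega-W>0$, and its inverse is $(1+o(1))G_1$ in the sense of quadratic forms, with a relative error that is $O(N^{-c})$. This gives Eqs.~\eqref{t2} and~\eqref{t3}. The normalized traces of the two inverses differ by at most $2K_0\|E\|$, which gives Eq.~\eqref{t1}.\qed

\section{Appendix C. Edge Limits of the Deformed GOE}

We prove Proposition~\ref{goe}. Replacing $(e,V)$ by $(e+\sigma w_1,V+w_1)$ leaves $M$ unchanged and shifts the argument of the symbol. So we may assume that $V_n\ge1$, that the symbols $\varphi_n$ converge on $(-1/2,\infty)$, and that $\varphi'(0)>0$.

Let $1\ge x_1\ge x_2\ge\cdots$ be the eigenvalues of $V^{-1}$, and let $P_p=\sum_kx_k^p$. Then
\[
\varphi_n(w)=(e+P_1)+(\sigma-P_2)w+\sum_k\frac{x_k^3w^2}{1+x_kw}.
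\]
Convergence at three points bounds $e+P_1$, $\sigma-P_2$ and $P_3$. By Vitali's theorem, $e+P_1$, $\sigma-P_2$ and all $P_p$ with $p\ge3$ converge to limits determined by $\varphi$. So does each $x_k$. Also $\sigma\to\infty$, since $\sigma\ge\varphi_n'(w)$ for every $w>0$.

We follow the random Herglotz function
\[
m(y)=\Tr(M-y)^{-1}+\frac{y-e}\sigma .
\]

\subsection{C.1 Tightness}

Fix a large $w$ and put $\nu=\varphi_n'(w)$. Run the flow \eqref{flow} for $0\le r\le\sigma$, driven by a GOE Brownian motion. Now $\cS[R]=\Tr R$ and $\cC[R]=R^T$. Start from $H=\sigma(V+w)$ and the scalar $\Theta=\sigma$.

Initially $\Tr G^{[2]}=1-\nu/\sigma$, which is at least $1/2$ for large $n$. Let $\bar\Theta_r=\sigma-r(1-\nu/\sigma)$; it decreases from $\sigma$ to $\nu$. Stop when $|\Theta_r-\bar\Theta_r|=1$ or $\Tr(G\Theta)^3=P_3+1$. Until then $\|G\|_3\le C/\bar\Theta$, with $C$ independent of $w$.

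By Eqs.~\eqref{i1} and~\eqref{i2}, both $\Tr G$ and $\Tr G^{[2]}$ have drift $O(\bar\Theta^{-3})$ and variance rate $O(\bar\Theta^{-4})$. Their expected maximal displacement up to time $r$ is thus $O(\bar\Theta_r^{-3/2})$, and its integral over $r$ is $O(\nu^{-1/2})$. By Eq.~\eqref{i3}, $\Tr(G\Theta)^3$ has drift and variance rate $O(\bar\Theta^{-2})$. Its expected maximal displacement is therefore $O(\nu^{-1/2})$.

Hence, with probability $1-O(\nu^{-1/2})$, the flow does not stop, and the point $y=e+\sigma w+\int_0^\sigma\Tr G\,dr$ satisfies
\[
y-M=G_\sigma^{-1}>0,\qquad|y-\varphi_n(w)|\le1,\qquad|m(y)-w|\le1,\qquad m'(y)\le1 .
\]
Since $|m(y+i)-m(y)|\le m'(y)$, the functions $m$ are tight for locally uniform convergence on the upper half-plane. The top eigenvalue is tight from above.

Any subsequential limit $m$ is a meromorphic Herglotz function whose representing measure is integer-valued. With probability tending to one as $w\to\infty$, it has no pole above $\varphi(w)+2$, and $|m(\varphi(w)+3)-w|\le6$. Since $\varphi$ is superlinear, $m$ is unbounded and sublinear at $+\infty$. So $m$ has no linear term and is not rational.

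This proves Eq.~\eqref{growth}. It also shows that $m$ has infinitely many poles, so that
\begin{equation}\label{many}
R\,\im m(iR)\to\infty\quad\text{almost surely as }R\to\infty .
\end{equation}
Along the subsequence, the top eigenvalues converge to the top poles. It remains to show that the law of the limit depends only on $\varphi$.

\subsection{C.2 Smooth Dependence on the Spikes}

Fix $y_0$ with $\im y_0>0$, and a compact set $\mathcal K\subset\{\zeta:\im y_0\,\im\zeta\ge40\}$. Let $\mathcal T$ be the class of smooth functions $F$ of $m(y_0)$ and of finitely many other values and derivatives of $m$ at nonreal points, which vanish when the argument $m(y_0)$ is outside $\mathcal K$. By Harnack's inequality, each such $F$ is bounded on Herglotz functions.

Take $V$ diagonal and put $U_F(x,e,\sigma)=\E F(m)$, where $x_l=0$ means that row and column $l$ are absent. Constants below depend only on $F$. Square brackets denote divided differences.

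\emph{Derivatives in $e$ and $\sigma$.} Changing $e$ translates $m$, so $\partial_eU_F=U_{F'}$ for some $F'\in\mathcal T$.

Next realize $M=e+\sigma(-V+W_{1/\sigma})$, with a GOE Brownian motion $W$. When $\sigma$ decreases by $d\varsigma$, we have $dM=d\tilde W-(M-e)\,d\varsigma/\sigma$, where $\tilde W$ is a GOE Brownian motion in $\varsigma$. By It\^o's formula, $m$ then has
\begin{equation}\label{gen}
\text{drift}\quad mm'+\tfrac12m'',\qquad\text{covariance}\quad2\,\partial_y\partial_{y'}m[y,y'].
\end{equation}
The corresponding generator $\mathcal L$ contains no parameters and maps $\mathcal T$ to itself. Thus $\partial_\sigma U_F=-U_{\mathcal LF}$.

\emph{Derivatives in $x_l$.} Let $m$ now belong to the matrix without row $l$, with eigenvalues $\mu_k$. By the Schur complement formula, restoring that row with $x_l=x$ gives
\begin{equation}\label{add}
m^+=m-\frac{x\tilde m'}{1+x\tilde m},\qquad
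\tilde m(y)=\sum_k\frac{g_k^2}{\mu_k-y}+\frac{y-e}\sigma+\sqrt{2/\sigma}\,g_0 ,
\end{equation}
with independent standard Gaussians $g_k$. Given $m$, the joint cumulant of $\tilde m(y_1),\dots,\tilde m(y_j)$ is
\begin{equation}\label{cum}
2^{j-1}(j-1)!\;m[y_1,\dots,y_j].
\end{equation}

Since $\tilde m$ is Herglotz, $|m^+-m|\le|\tilde m'|/\im\tilde m\le1/\im y$. So $F(m^+)$ vanishes for all $x$ unless $|m(y_0)|\le C$ and $\im y_0\,\im m(y_0)\ge39$. On that event $\tilde m(y_0)$ has bounded conditional moments of every order. Moreover
\[
\im y_0\,\im\tilde m(y_0)=c_0+\sum_{k\ge1}c_kg_k^2,
\]
with nonnegative weights of total at least $39$, and $c_k\le1$ for $k\ge1$. The Laplace transform of this variable at $u$ is at most $(1+2u)^{-39/2}$. So its moment of order $-16$ is bounded.

Now use $|1+x\tilde m|\ge\im\tilde m/|\tilde m|$, together with the Harnack and Cauchy estimates. The first four $x$-derivatives of $F(m^+)$ are bounded by
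\[
C(1+|\tilde m(y_0)|)^C\big(1+1/\im\tilde m(y_0)\big)^8,
\]
which has bounded conditional expectation. Hence all derivatives of $U_F$ in $(x_l,e,\sigma)$ of order at most four are bounded, uniformly in the dimension and in the parameters.

\subsection{C.3 Cancellation of the First Two Orders}

For $e_0\in\mathbb R$, $\sigma_0>0$ and $0\le x_k\le1$, define
\[
\tilde U_F(x;e_0,\sigma_0)=U_F(x,\ e_0-P_1,\ \sigma_0+P_2).
\]
By Eqs.~\eqref{add} and~\eqref{cum}, for $j\le3$ we have $\partial_{x_l}^j\tilde U_F=\tilde U_{F_j}$ at $x_l=0$, where $F_j\in\mathcal T$ depends only on $F$. We claim that the first two derivatives vanish.

Raising $x_l$ from $0$ to $x$ adds a row, translates the argument of $m$ by $x$, and increases $\sigma$ by $x^2$. The first two operations change $m$ by
\[
x\,(m'-\tilde m')+x^2\big(\tilde m\tilde m'-\tilde m''+\tfrac12m''\big)+O(x^3).
\]
By Eq.~\eqref{cum}, $\E[\tilde m\tilde m'\mid m]=mm'+m''$. So, up to $O(x^3)$, this change has mean and covariance equal to $x^2$ times those in Eq.~\eqref{gen}. Its contribution $x^2U_{\mathcal LF}$ is canceled by the increase of $\sigma$. This proves the claim.

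Taylor's formula and the Lipschitz continuity of $\tilde U_{F_3}$ in $x_l$ now give
\begin{equation}\label{key}
\partial_{x_l}\tilde U_F=\tfrac12x_l^2\,\tilde U_{F_3}+O(x_l^3).
\end{equation}
The coefficient $\tilde U_{F_3}$ is the same for every $l$.

Take two configurations $x,x'$, padded with zeros, and interpolate each $x_l^3$ linearly. Integrating Eq.~\eqref{key} yields
\[
|\tilde U_F(x)-\tilde U_F(x')|\le C|P_3-P_3'|+C\|x-x'\|_\infty(P_3+P_3').
\]
For two sequences with the same limiting symbol, the right side tends to zero. Indeed each $x_k-x_k'\to0$, and $x_k\le(P_3/k)^{1/3}$. Also $\tilde U_F$ is Lipschitz in $(e_0,\sigma_0)$, and these parameters have the same limits.

Thus any two subsequential limits of $m$ agree on $\mathcal T$, for every $y_0$ and $\mathcal K$. By Eq.~\eqref{many}, the cutoff in $m(y_0)$ can be chosen equal to one with probability arbitrarily close to one. So the two limits have the same law.\qed

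\end{document}
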